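\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$}

\title{The Optimal Number of Equivariance Constraints\\ for Arbitrary Matrix Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant layers can be computed by solving linear constraints. Finzi, Welling and Wilson showed that $D+M$ constraints suffice for a Lie group of dimension $D$ with $M$ discrete generators. For groups of $n\times n$ matrices this number can be quadratic in $n$, however the generators are chosen. In this work we determine the exact worst case. For tensors of rank at most $k\le n/2$, every subgroup of $\GL_n(\R)$ contains $k(n-k)+1$ elements whose constraints enforce equivariance to the whole group, and some groups need this many. For larger ranks the answer is $\lfloor n^2/4\rfloor+1$. Layers between arbitrary representations of dimensions $n_1$ and $n_2$ need exactly $n_1+n_2-1$ constraints in the worst case. For completely reducible groups the worst case falls to $\Theta(k\log(2n/k))$ for $k\le n$. For Lie groups, we show that the constraints can be found by random sampling.
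\end{abstract}

\section{Introduction}

Networks for graphs, molecules and physical systems are built from layers that commute with a symmetry group, and a new kind of data often brings a new group. A general way to obtain such layers is to write equivariance as a linear system and solve it numerically. The main theorem of \citet{finzi} makes this system finite. For a Lie group with finitely many components, it asks for one constraint for each of $D$ basis vectors of the Lie algebra and one for each of $M$ discrete generators. The cost of forming or applying the system is proportional to $D+M$.

In this work we find how many constraints are needed. Choosing better generators does not settle the question, since there are groups of $n\times n$ matrices that cannot be generated by fewer than $\lfloor n^2/4\rfloor$ elements. However, a layer only involves tensors of some bounded rank, and a much smaller subgroup can have the same invariant tensors of that rank. We show that such a subgroup always exists. For example, when $n\ge4$ the equivariant maps $\R^n\to\R^n$ of any matrix group are cut out by $2n-3$ constraints.

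Our contributions are the following.
\begin{itemize}
\item We prove that $\kappa(n-\kappa)+1$ constraints, where $\kappa=\min\{k,\lfloor n/2\rfloor\}$, suffice for tensors of rank at most $k$, and that this number is optimal for every $n$ and $k$. The group need not be closed or finitely generated, and it may have infinitely many components.
\item We give the exact worst case for layers between two arbitrary representations of an arbitrary group.
\item For completely reducible groups, which include all finite and compact ones, we determine the worst case up to an absolute constant for all $n$ and $k$.
\item For Lie groups with finitely many components, we bound the probability that $t$ random constraints fail. The bound decays like $2^{-t}$, and applies as soon as $t$ exceeds the optimum for the given group and representation. For these groups we also extend the main theorem to polynomial layers of any degree.
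\end{itemize}

\section{Related Work}

Numerical solution of the equivariance constraint was proposed for finite groups by \citet{vanderpol}, and for Lie groups by \citet{finzi}, who bound $M$ by $D+1$ plus the number of components. \citet{sol25} use generating sets of size at most $\log_2|G|$ to learn with exact invariance to a finite group. The closest work to ours is that of \citet{sol26}, who observe that the constraints need not come from a generating set. For a compact group and a representation of dimension $m$, they select at most $m$ constraints from $O(m^2+m\log(1/\delta))$ random elements, with failure probability $\delta$. Tensors of rank $k$ have $m=n^k$, while our bound is at most $kn$ and does not require compactness.

Much is known about generating sets. Two elements generate a dense subgroup of any compact connected Lie group \citep{auerbach}, and \citet{abels} compute the least number for every connected Lie group. Finite completely reducible groups of degree $n$ are generated by $\lfloor 3n/2\rfloor$ elements \citep{kovacs}, and by $n$ elements over the reals \citep{holt}. The lifting lemma of \citet{gaschutz} has been studied for connected Lie groups by \citet{cohen} and proved for linear algebraic groups by \citet{bell}. The quantity $n^2/4$ is familiar from commutative matrix algebras \citep{schur} and from generators of $p$-subgroups of $\GL_n(\mathbb F_p)$ \citep{patterson}. Our result for $k\ge n/2$ is a relative of these bounds. For smaller $k$ it goes below anything that generating sets can give.

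Several of our tools are borrowed. Passing to the leading terms of a subalgebra goes back to \citet{malcev}, and our edge count is a standard proof of the theorem of \citet{mantel}. Lemma~\ref{lem:lift} is a cocycle count of the kind used in the lifting results above. Zariski openness of conditions on tuples is used in the same way by \citet{guralnick}. Products of random averages come from \citet{erdos} and, for computing commutants, \citet{replab}. A bound of order $\log m$ for compact groups follows from those ideas or from the method of \citet{alon}, and we do not claim that order as new.

\section{Background}\label{sec:background}

\head{Tensor Representations.}
A group $G\le\GL_n(\R)$ acts on the tensors $T_{(p,q)}=(\R^n)^{\otimes p}\otimes(\R^{n*})^{\otimes q}$, which have rank $p+q$. We write $T_{\le k}=\bigoplus_{p+q\le k}T_{(p,q)}$. For a representation $\rho$ on a space $V$, the subspace of invariant vectors is $V^G$. The equivariant linear maps $V_1\to V_2$ are the invariant vectors of $V_2\otimes V_1^*$, so a layer from rank $a$ to rank $b$ is an invariant tensor of rank $a+b$. All representations are finite dimensional. A representation is \emph{completely reducible} if it is a direct sum of irreducible ones.

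\head{Length of a Representation.}
A representation of $\GL_n$ is \emph{rational} if its entries are polynomials in the entries of $g$ and in $1/\det g$. Over $\C$ it is a direct sum of irreducibles, each labelled by a highest weight $\lambda_1\ge\dots\ge\lambda_n$ of integers \citep{fulton}. We say that it has \emph{length at most $k$} if each of these labels has at most $k$ nonzero entries. Taking duals preserves length.

By Pieri's rule, tensoring the irreducible $\lambda$ with $\mathrm{Sym}^d\C^n$ produces only labels $\mu$ with $\mu_1\ge\lambda_1\ge\mu_2\ge\dots\ge\mu_n\ge\lambda_n$. Such a $\mu$ has at most one zero fewer than $\lambda$. Hence a tensor product of $k$ symmetric powers of $\C^n$ or its dual has length at most $k$. In particular, $T_{\le k}$ has length at most $k$.

\head{Counting Constraints.}
A tuple $g_1,\dots,g_t\in G$ \emph{determines} $V$ if, for all $v\in V$,
\begin{equation}\label{eq:constraint}
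\forall i=1,\dots,t:\ (\rho(g_i)-I)v=0\qquad\Longleftrightarrow\qquad v\in V^G.
\end{equation}
We write $\tau(G,V)$ for the least such $t$. A tuple that determines $V$ also determines every direct sum of subrepresentations of $V$, so the number of channels plays no role. For a Lie algebra $\fg$ we define determining tuples and $\tau(\fg,V)$ in the same way, using the constraints $d\rho(A)v=0$.

The matrices $d\rho(A)$ and $\rho(e^{\epsilon A})-I$ have the same kernel for small $\epsilon\ne0$. Thus the theorem of \citet{finzi} gives $\tau(G,V)\le D+M$.

\section{Optimal Constraints for Equivariant Linear Maps}

\subsection{General Solution for Tensors}
For $n,k\ge1$, define
\begin{equation}
\boxed{\,N(n,k)=\kappa(n-\kappa)+1,\qquad \kappa=\min\{k,\lfloor n/2\rfloor\}.\,}
\end{equation}

\begin{theorem}\label{thm:main}
Let $V$ be a rational representation of $\GL_n(\R)$ of length at most $k$, such as $T_{\le k}$.
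\begin{enumerate}
\item[(a)] Every subgroup $G\le\GL_n(\R)$ satisfies $\tau(G,V)\le N(n,k)$.
\item[(b)] For every Lie subalgebra $\fg\subseteq\mathfrak{gl}_n(\R)$, almost every tuple of $N(n,k)$ elements of $\fg$ determines $V$.
\item[(c)] There is a closed connected $G\le\GL_n(\R)$ whose invariants in $T_{\le k}$ are not the common kernel of fewer than $N(n,k)$ operators, even if each operator may be any noncommutative polynomial in the matrices $\rho(g)$ and $d\rho(A)$, for $g\in G$ and $A$ in its Lie algebra.
\end{enumerate}
In particular, $\max_{G\le\GL_n(\R)}\tau(G,T_{\le k})=N(n,k)$.
\end{theorem}

The number $\kappa(n-\kappa)$ comes from a graph. We treat the linear system one row at a time, in a basis where each row corresponds to a highest weight vector. Gaussian elimination on the entries of $\fg$ that matter for this row gives a set of pivot positions $(i,j)$. If $(i,j)$ and $(j,l)$ are pivots, a commutator supplies the pivot $(i,l)$ at no cost. The pivots that must be paid for therefore form a triangle-free graph, and all of its edges meet a set of at most $k$ vertices. Such a graph has at most $\kappa(n-\kappa)$ edges.

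This handles the unipotent part of a group. We then merge these constraints with those for the reductive part. The total is the larger of the two counts, plus at most one, instead of their sum. The proof is completed in Appendix~\ref{app:main}.

\subsection{Arbitrary Representations}
The same method applies to features that are not tensors.

\begin{theorem}\label{thm:hom}
Let $G$ be any group.
\begin{enumerate}
\item[(a)] If $V_1,V_2$ are real representations of dimensions $n_1,n_2\ge1$, then $\tau(G,V_2\otimes V_1^*)\le n_1+n_2-1$.
\item[(b)] If $V$ is a completely reducible real representation of dimension $m$, then $\tau(G,V)\le\lfloor\log_2(m+1)\rfloor$.
\end{enumerate}
Both bounds are attained for all values of the dimensions.
\end{theorem}

\subsection{Completely Reducible Groups}
Let $N_{\mathrm{cr}}(n,k)$ be the largest value of $\tau(G,T_{\le k})$ over the groups $G\le\GL_n(\R)$ that act completely reducibly on $\R^n$. These include the finite, compact, Lorentz and symplectic groups. The logarithm of $\dim T_{\le k}$ has order $k\log (2n)$, which overestimates the answer when $k$ is close to $n$.

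\begin{theorem}\label{thm:cr}
For $1\le k\le n$,
\[
\frac k3\log_2\frac{2n}{k}\ \le\ N_{\mathrm{cr}}(n,k)\ \le\ 20k\log_2\frac{9n}{k}+4 .
\]
For $k\ge n$, we have $N_{\mathrm{cr}}(n,k)=n$.
\end{theorem}

\subsection{Comparison with Generating Sets}
We illustrate the bounds on layers $\R^n\to\R^n$, where $k=2$ and $m=n^2$. Take $n\ge4$ even.

\head{Shears:} The matrices $\left[\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right]$ with $X\in\R^{n/2\times n/2}$ form a vector group of dimension $n^2/4$. Any generating set, discrete or infinitesimal, must span this space. Theorem~\ref{thm:main} uses $2n-3$ constraints.

\head{Sign Changes:} The diagonal group $\{\pm1\}^n$ needs $n$ generators. Theorem~\ref{thm:hom}(b) uses $\lfloor\log_2(n^2+1)\rfloor$ constraints.

\begin{center}
\begin{tabular}{lccc}
\toprule
$n=100$ & Smallest generating set & Dimension bound $m$ & Bound above\\
\midrule
Shears & 2500 & 10000 & 197\\
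Sign changes & 100 & 10000 & 13\\
\bottomrule
\end{tabular}
\end{center}

\section{Efficiently Finding the Constraints}

Our proofs use the structure of the group, but an implementation does not have to compute it. Let $G$ be a Lie group with $\mathrm{nc}(G)<\infty$ components. Call a distribution on $G$ \emph{balanced} if it has a density with respect to Haar measure and gives the same mass to every component. An example is $\exp(\sum_i\alpha_iA_i)h$, where the $A_i$ are a basis of the Lie algebra, $\alpha$ is a standard Gaussian vector, and $h$ is independent and uniform over a set of representatives of the components.

\begin{theorem}\label{thm:random}
Let $V$ be a continuous real representation of $G$ of dimension $m$, and draw $t\ge2$ elements independently from a balanced distribution. Assume one of the following:
\begin{enumerate}
\item[(i)] $t>\tau(G,V)$;
\item[(ii)] $G$ is a Lie subgroup of $\GL_n(\R)$, $V$ has length at most $k$, and $t\ge N(n,k)$;
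\item[(iii)] $V$ is completely reducible.
\end{enumerate}
Then the elements fail to determine $V$ with probability at most $\min\{m,\mathrm{nc}(G)-1\}\,2^{-t}$.
\end{theorem}

By (i), sampling is close to optimal on every instance: $\max\{2,\tau(G,V)+1,\lceil\log_2(m/\delta)\rceil\}$ elements succeed with probability at least $1-\delta$. By (ii), exactly $N(n,k)$ random elements determine $T_{(p,q)}$, for $p+q=k\le n/2$, except with probability at most $\frac12(n2^{k-n})^k$. Case (iii) contains the setting of \citet{sol26} and needs $O(\log(m/\delta))$ samples.

The sampled constraints can be passed to either solver of \citet{finzi}. The dense solver then takes time $O(tm^3)$, and each multiplication by the constraint matrix in the iterative solver takes $t$ group actions.

Since length does not depend on the degrees of symmetric powers, the same number of constraints also handles nonlinear layers.

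\begin{corollary}\label{cor:poly}
Every Lie subgroup $G\le\GL_n(\R)$ with finitely many components contains one tuple of $N(n,k)$ elements that determines all representations of length at most $k$. In particular, if $j+p+q\le k$, a polynomial map $(\R^n)^j\to T_{(p,q)}$ of any degree is equivariant to $G$ if and only if it is equivariant to these elements.
\end{corollary}

\section{Discussion}

For layers of bounded rank, the number of constraints needed for an arbitrary matrix group grows linearly with $n$, and for a completely reducible group it grows logarithmically. The corresponding numbers of generators are quadratic and linear. The gain comes from using a subgroup that has the same invariants as the whole group in the representations that the network uses.

Our results concern the exact solution space, and we report no experiments. We do not bound the condition number of the sampled system, which governs the number of steps of an iterative solver. The constants in Theorem~\ref{thm:cr} also remain open. Already for sign changes, the exact count is the least redundancy of a binary linear code of length $n$ and distance greater than $k$.

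\appendix

\section{Overview}
Appendix~\ref{app:lie} contains the central argument, which bounds the number of constraints for a matrix Lie algebra. Appendix~\ref{app:compact} treats compact groups, and Appendix~\ref{app:merge} merges the two kinds of constraint. We prove Theorems~\ref{thm:main} and~\ref{thm:hom} in Appendix~\ref{app:main}, Theorem~\ref{thm:cr} in Appendix~\ref{app:cr}, and Theorem~\ref{thm:random} and Corollary~\ref{cor:poly} in Appendix~\ref{app:random}.

Complexifying a real representation does not change which tuples determine it, so we prove all upper bounds over $\C$. We abbreviate $\rho(g)v$ and $d\rho(x)v$ to $gv$ and $xv$. The identity component of a group $H$ is $H^0$.

\section{Constraints for Matrix Lie Algebras}\label{app:lie}

We first show that the rows of the linear system can be treated separately.

\begin{lemma}\label{lem:rows}
Let a finite dimensional complex Lie algebra $\fg$ act on $V$, and let $f_1,\dots,f_m$ be a basis of $V^*$. Suppose that for each $a$, some $s$ elements of $\fg$ generate a subalgebra $\fh$ with $\fh f_a=\fg f_a$. Then $\tau(\fg,V)\le s$.
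\end{lemma}

\noindent\textbf{Proof:}
For $x\in\fg^s$ let $\fh(x)$ be the subalgebra generated by its entries. We have $\fh(x)f_a=\fg f_a$ exactly when some $\dim(\fg f_a)$ Lie words in $x$ send $f_a$ to independent vectors. This is a Zariski open condition on $x$, and by assumption it holds somewhere. Finitely many nonempty Zariski open subsets of a vector space intersect, so one tuple $x$ works for every $a$.

Suppose the entries of $x$ kill $v$. Then $\fh(x)$ kills $v$. Given $y\in\fg$ and $a$, choose $z\in\fh(x)$ with $zf_a=yf_a$. Then
\[
f_a(yv)=-(yf_a)(v)=-(zf_a)(v)=f_a(zv)=0 .
\]
This holds for all $a$, so $yv=0$. \done

\begin{proposition}\label{prop:lie}
Let $\fg\subseteq\mathfrak{gl}_n(\C)$ be a Lie subalgebra and let $V$ have length at most $k$. Then $\tau(\fg,V)\le N(n,k)$. If $\fg$ consists of nilpotent matrices, then $\tau(\fg,V)\le N(n,k)-1$.
\end{proposition}

\noindent\textbf{Proof:}
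Each irreducible summand of $V^*$ is spanned by the $\GL_n(\C)$-orbit of its highest weight vector. Choose a basis of $V^*$ from these orbits. We check the hypothesis of Lemma~\ref{lem:rows} for one basis vector $f$. After conjugating $\fg$, we may assume that $f$ is itself a highest weight vector. Its weight $\lambda$ has at most $k$ nonzero entries.

The matrix units satisfy
\begin{equation}\label{eq:inactive}
E_{ij}f\in\C f\qquad\text{whenever }\lambda_i\ge\lambda_j .
\end{equation}
For $i\le j$ this is the definition of a highest weight vector. For $i>j$ we must have $\lambda_i=\lambda_j$. Then $f$ has highest weight zero for the copy of $\mathfrak{sl}_2$ generated by $E_{ji}$ and $E_{ij}$, so $E_{ij}f=0$. Call the remaining positions, those with $\lambda_i<\lambda_j$, \emph{active}.

\head{Pivots:}
Choose real numbers $\theta_i=-\lambda_i+\epsilon_i$ with $|\epsilon_i|<1/4$, such that the differences $\theta_i-\theta_j$ for $i\ne j$ are all distinct. Give $E_{ij}$ the degree $\theta_i-\theta_j$. This is its eigenvalue under $\mathrm{ad}(\mathrm{diag}\,\theta)$, so degrees add under brackets. A position is active exactly when its degree exceeds $1/2$.

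If $x\in\fg$ has a nonzero active entry, its \emph{pivot} is the position $(i,j)$ of the nonzero entry of largest degree. This position is active, and $x$ equals $x_{ij}E_{ij}$ plus terms of strictly smaller degree. Let $\Delta$ be the set of pivots of elements of $\fg$.

Suppose $x$ has pivot $(i,j)$ and $y$ has pivot $(j,l)$. Then $\lambda_i<\lambda_j<\lambda_l$, so $i\neq l$ and
\begin{equation}\label{eq:bracket}
[x,y]=x_{ij}y_{jl}E_{il}+\text{terms of smaller degree}.
\end{equation}
Thus $[x,y]$ has pivot $(i,l)$, and $\Delta$ is a strict partial order on $\{1,\dots,n\}$.

\head{Generators:}
Let $\Gamma\subseteq\Delta$ be the set of covering pairs of this order. For each pair in $\Gamma$ choose an element of $\fg$ with that pivot, and let $\fh$ be the subalgebra they generate. Every pair in $\Delta$ is joined by a chain of covering pairs. By \eqref{eq:bracket}, every pair in $\Delta$ is therefore the pivot of an element of $\fh$.

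Given $y\in\fg$, repeatedly cancel its pivot by subtracting an element of $\fh$. The degree of the pivot falls each time, so we reach $y=h+z$, where $h\in\fh$ and $z\in\fg$ has no nonzero active entry. By \eqref{eq:inactive}, $zf\in\C f$.

A nilpotent matrix acts nilpotently in a rational representation. So if $\fg$ consists of nilpotent matrices, then $zf=0$ and $\fh f=\fg f$. In general, either $zf=0$ for all such $z$, or adding one $z$ with $zf\neq0$ to the generators gives $\fh f=\fg f$. We have used $|\Gamma|$ generators in the nilpotent case and at most $|\Gamma|+1$ in general.

\head{Counting:}
View $\Gamma$ as an undirected graph on $n$ vertices. It has no triangle, because three pairwise comparable elements form a chain whose ends are not a covering pair. Every edge has an endpoint $i$ with $\lambda_i\ne0$. Hence the smallest vertex cover has size $c\le k$, and the largest independent set has size $n-c$. The neighbours of a vertex form an independent set, so every vertex meets at most $n-c$ edges. Summing over the cover gives
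\[
|\Gamma|\le c(n-c)\le\kappa(n-\kappa).
\]
Lemma~\ref{lem:rows} now gives both bounds. \done

\section{Constraints for Compact Groups}\label{app:compact}

The arguments in this section are standard, and we include them for their constants.

\begin{lemma}\label{lem:compact}
Let a compact Lie group $K$ act continuously on $V$, and put $m_0=\dim V-\dim V^K$.
\begin{enumerate}
\item[(a)] A Haar random tuple in $K^t$ fails to determine $V$ with probability at most $m_02^{-t}$.
\item[(b)] $\tau(K,V)\le\log_2(m_0+1)$.
\item[(c)] If $t\ge2$, almost every tuple in $K^t$ whose image generates $K/K^0$ generates a dense subgroup of $K$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
Fix an invariant inner product, let $V_0$ be the orthogonal complement of $V^K$, and put $P_c=(I+\rho(c))/2$ on $V_0$. The Haar average of $\rho(c)$ vanishes on $V_0$, so
\begin{equation}\label{eq:half}
\mathbb E_c\|P_cv\|^2=\tfrac12\|v\|^2\qquad(v\in V_0).
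\end{equation}

(a) By \eqref{eq:half} and independence, $\mathbb E\|P_{c_t}\cdots P_{c_1}\|_F^2=m_02^{-t}$. If the $c_i$ fix a common nonzero vector of $V_0$, this squared norm is at least $1$. Apply Markov's inequality.

(b) Choose elements one at a time. Let $W\subseteq V_0$ be the subspace fixed by those chosen so far, and suppose $w=\dim W>0$. The continuous function $\phi(c)=\|P_c|_W\|_F^2$ has mean $w/2$ and equals $w$ at the identity. So $\phi(c)<w/2$ for some $c$. The vectors of $W$ fixed by this $c$ form a space of dimension $w'\le\phi(c)$, and hence $w'+1\le(w+1)/2$. We reach dimension zero after at most $\log_2(m_0+1)$ steps.

(c) If such a tuple does not generate a dense subgroup, it lies in a proper closed subgroup $H$ with $HK^0=K$. Then $\dim H<\dim K$. The tuples lying in a conjugate of $H$ form a smooth image of the manifold $K\times_HH^t$, whose dimension is $\dim K+(t-1)\dim H<t\dim K$. They therefore form a null set. A compact Lie group has only countably many conjugacy classes of closed subgroups \citep{palais}, which completes the proof. \done

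\section{Merging Unipotent and Compact Constraints}\label{app:merge}

Let $\pi:G\to\GL_d(\C)$ be a homomorphism from any group, let $\bG$ be the Zariski closure of its image, and let $V$ be a rational representation of $\bG$. Then $V^G=V^{\bG}$. A tuple determines $V$ exactly when the stacked matrices $\rho(g_i)-I$ have the largest possible rank, $\dim V-\dim V^{\bG}$. So the determining tuples form a Zariski open subset of $\bG^t$. Since $\pi(G)^t$ is Zariski dense in $\bG^t$,
\begin{equation}\label{eq:closure}
\tau(G,V)=\tau(\bG,V).
\end{equation}

We use the following structure theory \citep{mostow,onishchik}. There is a decomposition $\bG=\bU\rtimes\bL$, where $\bU$ is the unipotent radical and $\bL$ is reductive, possibly disconnected. The Lie algebra $\fu$ of $\bU$ consists of nilpotent matrices. We have $\bU=\exp\fu$, and subalgebras of $\fu$ exponentiate to closed subgroups. A maximal compact subgroup $K$ of $\bL$ is Zariski dense in $\bL$, and
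\[
K/K^0\cong\bG/\bG^0=:\Phi .
\]
In particular, $V^{\bG}$ consists of the vectors of $V^K$ that are killed by $\fu$. If $\pi$ is completely reducible, then $\bU$ is trivial.

\begin{lemma}\label{lem:lift}
Let $c_1,\dots,c_t\in K$ and $x_1,\dots,x_{t-1}\in\fu$. There are $u_1,\dots,u_t\in\bU$ such that every vector fixed by $u_1c_1,\dots,u_tc_t$ is fixed by all the $c_i$ and killed by all the $x_j$.
\end{lemma}

\noindent\textbf{Proof:}
Let $R\le\bL$ be the Zariski closure of $\langle c_1,\dots,c_t\rangle$. It has a Zariski dense compact subgroup, so its rational representations are completely reducible. Let $\fu_1$ be the subalgebra generated by all $R$-conjugates of the $x_j$, and put $\bU_1=\exp\fu_1$. The abelianization
\[
Q=\bU_1/[\bU_1,\bU_1]\cong\fu_1/[\fu_1,\fu_1]
\]
is an $R$-module generated by $t-1$ vectors. Write $Q=\bigoplus_YY^{a_Y}$ with the $Y$ irreducible and pairwise nonisomorphic. A module map is fixed by its values on generators, so
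\[
a_Y=\dim\mathrm{Hom}_R(Q,Y)\le(t-1)\dim Y .
\]

The subspace $B_Y=\{(y-c_1y,\dots,y-c_ty):y\in Y\}$ has codimension at least $(t-1)\dim Y$ in $Y^t$. We can therefore choose $a_Y$ vectors of $Y^t$ that are independent modulo $B_Y$. Taken over all $Y$, these vectors are the coordinates of a tuple $(q_1,\dots,q_t)\in Q^t$. By Schur's lemma, every module map $Q\to Y$ is a linear combination of the $a_Y$ coordinate projections. Hence
\begin{equation}\label{eq:cocycle}
(\varphi(q_1),\dots,\varphi(q_t))\notin B_Y\qquad\text{for every nonzero }\varphi\in\mathrm{Hom}_R(Q,Y).
\end{equation}

Lift each $q_i$ to $u_i\in\bU_1$. Let $H\le\bU_1\rtimes R$ be the Zariski closure of $\langle u_1c_1,\dots,u_tc_t\rangle$, and let $\bar H$ be its image in $Q\rtimes R$. The intersection $\bar H\cap Q$ is an algebraic subgroup of $Q$, hence a linear subspace. It is $R$-stable because $\bar H$ maps onto $R$.

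Suppose $\bar H\cap Q\ne Q$. Then some nonzero module map $\varphi:Q\to Y$ vanishes on it. The affine action $(q,c)\cdot y=\varphi(q)+cy$ of $\bar H$ on $Y$ factors through $\bar H/(\bar H\cap Q)\cong R$. Complete reducibility of the associated linear action on $Y\oplus\C$ gives a fixed point $y$. Then $\varphi(q_i)=y-c_iy$ for all $i$, contradicting \eqref{eq:cocycle}.

Thus $H\cap\bU_1$ maps onto $Q$. A subgroup of a nilpotent group that maps onto the abelianization is the whole group, so $H\supseteq\bU_1$. It follows that $H$ also contains each $c_i$. A vector fixed by the $u_ic_i$ is fixed by $H$, and the lemma follows. \done

\medskip
Let $\sigma$ be the least number of elements of $\fu$ whose common kernel in $V^K$ is $V^{\bG}$. Then
\begin{equation}\label{eq:sigma}
\sigma\le\tau(\fu,V)\qquad\text{and}\qquad\sigma\le\tau(G,V).
\end{equation}
The first inequality is immediate. For the second, write a determining tuple of $\bG$ as $\exp(x_i)l_i$ with $x_i\in\fu$ and $l_i\in\bL$. A vector of $V^K=V^{\bL}$ killed by the $x_i$ is fixed by this tuple.

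\begin{proposition}\label{prop:merge}
If $t>\sigma$ and $c\in K^t$ determines $V$ as a representation of $K$, then the component of $\bG^t$ containing $c$ contains a tuple that determines $V$ as a representation of $\bG$. Consequently,
\[
\tau(G,V)\le\max\{\tau(K,V),\ \sigma+1\}.
\]
\end{proposition}

\noindent\textbf{Proof:}
Apply Lemma~\ref{lem:lift} to $c$ and to $\sigma$ elements as in the definition of $\sigma$, padded with zeros. The resulting tuple determines $V$. It lies in the component of $c$ because $\bU$ is connected. The inequality follows from \eqref{eq:closure}. \done

\section{Necessary and Sufficient Numbers of Constraints}\label{app:main}

We use two published facts.
\begin{enumerate}
\item[(F1)] A Lie group with finitely many components has a finite subgroup that meets every component. Indeed, a maximal compact subgroup meets every component \citep{hochschild}, and the compact case is due to \citet{borel}.
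\item[(F2)] A finite completely reducible subgroup of $\GL_n(\mathbb F)$ is generated by $n$ elements if the field $\mathbb F$ has no primitive fourth root of unity \citep{holt}. In particular, every finite subgroup of $\GL_n(\R)$ is generated by $n$ elements.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Sufficient:}
If $n=1$, then either $G\subseteq\{\pm1\}$ or $G$ has an element of infinite order. In both cases $G$ has a Zariski dense cyclic subgroup, so one constraint suffices for all $V$.

Let $n\ge2$, and apply Appendix~\ref{app:merge} to the inclusion $G\le\GL_n(\C)$. The real algebraic group $\bG\cap\GL_n(\R)$ has finitely many components. It contains $G$, so it maps onto $\Phi$, and its identity component maps trivially. By (F1), a finite subgroup of $\GL_n(\R)$ maps onto $\Phi$. By (F2), $\Phi\cong K/K^0$ is generated by $n$ elements. Lemma~\ref{lem:compact}(c) then gives
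\begin{equation}\label{eq:Kn}
\tau(K,V)\le n\le N(n,k).
\end{equation}
Proposition~\ref{prop:lie} for $\fu$, together with \eqref{eq:sigma}, gives $\sigma+1\le N(n,k)$. Proposition~\ref{prop:merge} proves (a).

For (b), apply Proposition~\ref{prop:lie} to $\fg\otimes\C$. The determining tuples of size $N(n,k)$ form a nonempty Zariski open set, which contains almost every real tuple.

\head{Necessary:}
For $n=1$, the group of positive scalars needs one constraint. For $n\ge2$, take
\[
G=\left\{\begin{bmatrix}aI_\kappa&X\\0&a^{1-\kappa}I_{n-\kappa}\end{bmatrix}:\ a>0,\ X\in\R^{\kappa\times(n-\kappa)}\right\},
\]
with the entries $X_{ij}$ indexed by $i\le\kappa<j$. In $\Lambda^\kappa\R^n\subseteq T_{(\kappa,0)}$, let $\omega=e_1\wedge\dots\wedge e_\kappa$, and let $\omega_{ij}$ be obtained from $\omega$ by replacing $e_i$ with $e_j$. Then
\begin{equation}\label{eq:example}
g\omega=a^\kappa\omega,\qquad g\omega_{ij}=\omega_{ij}+a^{\kappa-1}X_{ij}\,\omega .
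\end{equation}
These vectors span a subrepresentation $W$ of dimension $N(n,k)$. It has no nonzero invariant: taking $a=1$ and varying $X$ forces the coefficients of the $\omega_{ij}$ to vanish, and taking $a\ne1$ then does the same for $\omega$.

Let $P$ be a noncommutative polynomial in the $\rho(g)$ and $d\rho(A)$ that kills all invariants of $T_{\le k}$. It kills $T_{(0,0)}$, so the same expression acts as zero on every trivial representation. By \eqref{eq:example}, $W/\R\omega$ is trivial, and hence $PW\subseteq\R\omega$. Each constraint thus has rank at most one on $W$. Fewer than $N(n,k)$ of them leave a nonzero solution in $W$, and this solution is not invariant. This proves (c). \done

\head{Remark.}
Fact (F2) depends on the classification of finite simple groups. It is not needed for a single tensor type $T_{(p,q)}$ with $p+q=k\le n/2$. In that case $n\le2^{n-k}$, so Lemma~\ref{lem:compact}(b) gives $\tau(K,V)\le\log_2(n^k+1)\le N(n,k)$. This version of the proof also applies to subgroups of $\GL_n(\C)$.

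\subsection{Proof of Theorem~\ref{thm:hom}}

\noindent\textbf{Sufficient:}
For (a), let $\pi$ be the action on the complexification of $V_1\oplus V_2$, and put $V=V_2\otimes V_1^*$. The dual $V^*$ has a basis of product vectors $f=\xi\otimes e$. The space $\fu f$ lies in $V_2^*\otimes e+\xi\otimes V_1$, which has dimension $n_1+n_2-1$ and contains $f$. Since $\fu$ acts nilpotently, $f\notin\fu f$. So $\dim\fu f\le n_1+n_2-2$, and Lemma~\ref{lem:rows} gives $\sigma\le n_1+n_2-2$. Since $n_i\le2^{n_i-1}$, Lemma~\ref{lem:compact}(b) gives
\[
\tau(K,V)\le\log_2(n_1n_2+1)\le n_1+n_2-1 .
\]
Now apply Proposition~\ref{prop:merge}.

For (b), take $\pi=\rho$. Then $\bU$ is trivial and $K$ is Zariski dense in $\bG$. So $\tau(G,V)\le\tau(K,V)$ by \eqref{eq:closure}, and Lemma~\ref{lem:compact}(b) applies.

\head{Necessary:}
For (a), let $G$ be the group of pairs
\[
\begin{bmatrix}a&x\\0&I_{n_2-1}\end{bmatrix},\qquad\begin{bmatrix}1&y\\0&a^{-1}I_{n_1-1}\end{bmatrix},
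\]
where $a>0$ and $x,y$ are arbitrary row vectors. The first matrix acts on $V_2$ with basis $e_i$, and the second on $V_1^*$ with basis $e_j'$. Put $\omega=e_1\otimes e_1'$. For $i,j>1$,
\[
\omega\mapsto a\omega,\qquad e_i\otimes e_1'\mapsto e_i\otimes e_1'+x_i\omega,\qquad e_1\otimes e_j'\mapsto e_1\otimes e_j'+ay_j\omega .
\]
As before, these $n_1+n_2-1$ vectors span a space with no nonzero invariant, on which every constraint has rank at most one.

For (b), let $d=\lfloor\log_2(m+1)\rfloor$ and $G=\mathbb Z_2^d$. Let $V$ be the sum of the $2^d-1$ nontrivial characters, padded with trivial ones to dimension $m$. Fewer than $d$ elements lie in the kernel of some nontrivial character, so they do not determine $V$. \done

\section{Tensors for Completely Reducible Groups}\label{app:cr}

We use three facts about finite solvable groups.
\begin{enumerate}
\item[(F3)] Every finite group is generated by two solvable subgroups \citep{aschbacher}.
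\item[(F4)] A solvable permutation group of degree $j$ has order at most $24^{(j-1)/3}\le3^j$ \citep{dixon}.
\item[(F5)] In a finite solvable irreducible primitive group $S\le\GL_d(\C)$, the subgroup $Z$ of scalars has index at most $d^7$.
\end{enumerate}
Fact (F5) combines two standard results \citep[Sections 1--3]{manz}. If $F$ is the Fitting subgroup of $S$, then $F/Z$ has order at most $d^2$ and is a faithful completely reducible $S/F$-module. The P\'alfy--Wolf theorem gives $|S/F|\le|F/Z|^{9/4}$, so $|S/Z|\le d^{13/2}$.

\begin{lemma}\label{lem:solvable}
Let $S$ be a finite solvable group acting on $X=\C^d$, and let $1\le k\le d$. Then
\[
\tau(S,X^{\otimes k})\le10k\log_2(ed/k)+1 .
\]
\end{lemma}

\noindent\textbf{Proof:}
Choose a decomposition $X=X_1\oplus\dots\oplus X_b$ into nonzero blocks permuted by $S$, with $b$ as large as possible. The stabilizer of $X_i$ acts irreducibly and primitively on it. Otherwise it would permute a finer decomposition of $X_i$, which we could transport along the orbit of $X_i$ to increase $b$. Put $d_i=\dim X_i$, and choose a basis of $X$ adapted to the blocks.

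Let $v$ be a tensor product of $k$ basis vectors, and let $J$ be the set of blocks that contain them. Put $j=|J|$, so $1\le j\le k$. The line $\C v$ is preserved by the subgroup that stabilizes each block in $J$ and acts on it by a scalar. We bound the index of this subgroup in three steps. The stabilizer of the set $J$ has index at most $\binom dj$. Stabilizing each block in $J$ costs a further factor of at most $3^j$, by (F4). Acting by scalars costs at most $\prod_{i\in J}d_i^7\le(d/j)^{7j}$, by (F5) and the inequality of arithmetic and geometric means. Therefore
\[
\dim\mathrm{span}(Sv)\le\binom dj3^j(d/j)^{7j}\le(ed/j)^{8j}\le(ed/k)^{8k}.
\]
The last step holds because $(ed/x)^x$ increases on $(0,d]$.

Permuting the tensor factors commutes with $S$. Up to isomorphism, $\mathrm{span}(Sv)$ thus depends only on the multiset of basis vectors in $v$. The number of multisets is
\[
\binom{d+k-1}{k}\le(2ed/k)^k\le(ed/k)^{2k}.
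\]
Let $V'$ be the direct sum of one module $\mathrm{span}(Sv)$ for each multiset. Then $\dim V'\le(ed/k)^{10k}$, and $V'$ contains every irreducible constituent of $X^{\otimes k}$. A tuple that determines $V'$ therefore determines $X^{\otimes k}$. Apply Lemma~\ref{lem:compact}(b) to $V'$. \done

\subsection{Proof of Theorem~\ref{thm:cr}}

\noindent\textbf{Sufficient:}
Let $V=T_{\le k}$. Since $G$ is completely reducible, $\bU$ is trivial and $\tau(G,V)\le\tau(K,V)$. By \eqref{eq:Kn} and the case $n=1$ above, $N_{\mathrm{cr}}(n,k)\le n$ for all $k$.

Now let $k\le n$. By (F1) and (F3), $K$ is generated by $K^0$ and two finite solvable subgroups $S,S'$. Lemma~\ref{lem:compact}(c) gives $\tau(K^0,V)\le2$, so
\[
\tau(K,V)\le2+\tau(S,V)+\tau(S',V).
\]
Every complexified $T_{(p,q)}$ with $p+q\le k$ is a summand of $X^{\otimes k}$, where $X=\C^n\oplus\C^{n*}\oplus\C$. Lemma~\ref{lem:solvable} with $d=2n+1$ gives the upper bound, since $ed\le9n$.

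\head{Necessary:}
For $k=1$, the example for Theorem~\ref{thm:hom}(b) needs $d=\lfloor\log_2(n+1)\rfloor$ constraints, and $\log_2(2n)\le d+2\le3d$.

For $k\ge2$ we use the sphere packing bound for codes. Let $G=\{\pm1\}^n$, and record $t$ elements as the rows of a $t\times n$ matrix over $\mathbb F_2$. For a nonempty set $J$ of coordinates, the tensor $\bigotimes_{i\in J}e_i$ is not invariant. It is fixed by the $t$ elements exactly when the columns in $J$ sum to zero. So if the tuple determines $T_{\le k}$, every set of at most $k$ columns is independent.

For $k\ge n$ this gives $t\ge n$. For $2\le k\le n$, put $j=\lfloor k/2\rfloor\ge k/3$. Distinct sets of $j$ columns have distinct sums, and hence
\[
2^t\ge\binom nj\ge(n/j)^j\ge(2n/k)^{k/3}.
\]
This is the lower bound. \done

\section{Random Constraints}\label{app:random}

\subsection{Proof of Theorem~\ref{thm:random}}
Apply Appendix~\ref{app:merge} with $\pi=\rho$ in cases (i) and (iii), and with the inclusion in $\GL_n(\C)$ in case (ii). In each case $t>\sigma$. This follows from \eqref{eq:sigma} in case (i), from \eqref{eq:sigma} and Proposition~\ref{prop:lie} in case (ii), and from $\fu=0$ in case (iii).

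The Zariski closure of $\pi(G^0)$ is connected and has finite index in $\bG$, so it equals $\bG^0$. Thus each component of $G$ has Zariski dense image in a component of $\bG$, and the induced homomorphism $G/G^0\to\Phi$ is onto. In particular $|\Phi|\le\mathrm{nc}(G)$, and the sampled tuple has a uniformly distributed image in $\Phi^t$.

Call an element of $\Phi^t$ \emph{good} if the corresponding component of $\bG^t$ contains a determining tuple. Consider a component of $G^t$ above a good element. By Zariski density, some minor of the constraint matrix of order $m-\dim V^G$ is not identically zero on it. This minor is real analytic, so almost every tuple in that component determines $V$. The failure probability is therefore at most the proportion of $\Phi^t$ that is not good. We bound this proportion in two ways.

First, a Haar random $c\in K^t$ has a uniform image in $\Phi^t$. By Proposition~\ref{prop:merge}, this image is good whenever $c$ determines $V$ for $K$. Lemma~\ref{lem:compact}(a) bounds the proportion by $m2^{-t}$.

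Second, every generating tuple of $\Phi$ is good, by Lemma~\ref{lem:compact}(c) and Proposition~\ref{prop:merge}. A tuple generates $\Phi$ exactly when it determines the regular representation of $\Phi$. Lemma~\ref{lem:compact}(a) for that representation bounds the proportion by $(|\Phi|-1)2^{-t}$. \done

\subsection{Proof of Corollary~\ref{cor:poly}}
The case $n=1$ was settled in Appendix~\ref{app:main}. For $n\ge2$, put $t=N(n,k)\ge n$. We showed there that $\Phi$ is generated by $n$ elements, so we can fix a component of $G^t$ above a generating tuple of $\Phi$. By the preceding proof, for each complex irreducible representation of $\GL_n$ of length at most $k$, almost every tuple in this component determines it. There are countably many such representations, so almost every tuple in the component determines them all.

Finally, the polynomial maps $(\R^n)^j\to T_{(p,q)}$ form the direct sum of the representations
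\[
\mathrm{Sym}^{d_1}(\R^{n*})\otimes\dots\otimes\mathrm{Sym}^{d_j}(\R^{n*})\otimes T_{(p,q)},
\]
and the equivariant maps are the invariant vectors. By Section~\ref{sec:background}, each summand has length at most $j+p+q$. \done

\end{document}
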